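# Nonlinear Consensus for Distributed Gradient Descent: A Dichotomy and Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed gradient descent (DGD) is known to tolerate nonlinear consensus schemes that are smooth. Many natural schemes are not smooth, including the maximum, the center of the cube hull, the median and the trimmed mean. We determine what DGD does under any nonexpansive consensus scheme that commutes with translations and scalings. In dimension $d\ge3$ there is a dichotomy. Either the scheme conserves a fixed weighted average, and DGD minimizes the corresponding weighted objective, or DGD on strongly convex objectives can simulate every smooth scalar differential equation of order $d-1$, and so need not converge. For element-wise monotone schemes we find the exact condition numbers at which DGD fails. Below a first threshold it always converges, and above it DGD can simulate *every* smooth flow on a trapping region. Below a second threshold it stays bounded, and above it DGD can diverge although all agents share a minimizer. For max consensus on any connected graph with $n$ nodes, both thresholds equal $(\sqrt n+1)/(\sqrt n-1)$.

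**Keywords:** Network consensus, distributed optimization, nonlinear Perron–Frobenius theory, robust aggregation

## 1 Introduction

In DGD, each agent takes a gradient step on its own objective and then combines the result with those of its neighbors [2]. With a doubly stochastic matrix in the second step, the iterates approach the minimizer of the sum, up to an error proportional to the step size [3]. A row stochastic matrix reweights the objectives, and a large literature corrects this bias; see [4] and its references.

Kao and Subramanian [1] asked which general class of consensus schemes is suitable for distributed optimization. For the NEXT algorithm, which tracks gradients in a separate variable, they allow any point of a shrunk *cube hull* of the neighbors' iterates. For DGD, they prove convergence when the averages are taken after element-wise transformations with bounded second derivatives. Smoothness is central to that proof, which shows that the scheme agrees with linear averaging to first order. The nonlinear gossip theory of Mathkar and Borkar [5] also relies on differentiability, as does the lower bound of Olshevsky and Tsitsiklis [6] for averaging. None of these results describes DGD with a scheme that remains nonlinear arbitrarily close to consensus.

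Such schemes are also the standard tool against faulty agents. For scalar problems, trimming keeps the iterates near the convex hull of the local minimizers [7, 8]. In higher dimensions, element-wise medians and trimmed means have been analyzed for identically distributed data [9, 10], and the median is known to be biased under heterogeneity [11]. Conditions under which robust rules reach a neighborhood of the optimum are given in [12, 13]. To our knowledge, it has not been determined when these iterations converge, even in the absence of adversaries.

A small example shows what can go wrong. Two agents use max consensus, with the strongly convex objectives
$$f_1(x)=\tfrac12(x_1^2-4x_1x_2+5x_2^2),\qquad f_2(x)=\tfrac12(5x_1^2-4x_1x_2+x_2^2).$$
Both are minimized at $0$. At $(s,s)$ with $s>0$ the gradients are $(-s,3s)$ and $(3s,-s)$. One iteration with step size $\alpha$ therefore leads to $(1+\alpha)(s,s)$, however small $\alpha$ is. We ask which schemes are free of such failures, and how ill-conditioned a problem must be before the other schemes fail.

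We give three answers.

1. We identify the differential equation that DGD follows, with no differentiability assumption on the scheme (Theorem 4).
2. In dimension at least three, DGD converges on all strongly convex problems if and only if the scheme conserves a weighted average. This covers schemes that are not monotone and schemes that couple the coordinates (Theorem 6).
3. For every element-wise monotone scheme, we give exact condition-number thresholds for convergence and for boundedness (Theorems 9 and 10). Immediately above the first threshold, arbitrary dynamics occur.

Several of our tools are classical. The eigenvalue problem in Lemma 3 comes from nonlinear Perron–Frobenius theory and mean-payoff games [14, 15]. Comparing an iteration with an ODE is the usual method of stochastic approximation [16]. The duality behind our thresholds is a finite-dimensional form of Pietsch's domination argument [17]. Placing arbitrary dynamics on an attracting subspace follows Smale [18], and Debreu's theorem on aggregate demand [19] has a similar flavor.

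Section 2 fixes the model, and Section 3 derives the limiting dynamics. Section 4 contains the dichotomy. Section 5 gives the thresholds and evaluates them for standard schemes. Section 6 concludes, and the longer proofs are in the appendices.

## 2 Models and Assumptions

### 2.1 Distributed Optimization Setup

There are $n\ge2$ agents who want to minimize $\sum_i f_i$ over $\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm.

**Assumption A.** Each $f_i$ lies in $\mathcal F_{\mu,L}$, the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient, where $0<\mu\le L$.

Put
$$\kappa=L/\mu,\qquad m=(L+\mu)/2,\qquad r=(L-\mu)/2,\qquad \zeta(z)=\max_i|\nabla f_i(z)|.$$
We use the standard fact that $x\mapsto\nabla f_i(x)-mx$ is $r$-Lipschitz.

A state is a matrix $X\in\mathbb R^{n\times d}$ with rows $x_i$ and mean row $\bar x$. The *consensus plane* is $\{\mathbf 1c^\top:c\in\mathbb R^d\}$. The matrix $G(X)$ has rows $\nabla f_i(x_i)$, and $G(x)$ abbreviates $G(\mathbf 1x^\top)$. As in [1], the *cube hull* of a finite set is the smallest axis-parallel box containing it. Its *$\delta$-shrunk* version is that box scaled by $\delta$ about its center.

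### 2.2 Consensus Schemes

A *scheme* is a map $T:\mathbb R^{n\times d}\to\mathbb R^{n\times d}$ with the following properties.

**Assumption T**

- **(T1)** $T(X+\mathbf 1c^\top)=T(X)+\mathbf 1c^\top$ for $c\in\mathbb R^d$, and $T(sX)=sT(X)$ for $s\ge0$.
- **(T2)** Every row of $T(X)$ lies in the cube hull of the rows of $X$.
- **(T3)** $T$ is nonexpansive for some norm $\|\cdot\|$.
- **(T4)** $sp(T^t(X))\to0$ for every $X$, where $sp(X)=\min_c\|X-\mathbf 1c^\top\|$.

The communication graph enters only through $T$. Condition (T1) says that the scheme has no preferred origin or unit. The smooth schemes of [1] need not satisfy it exactly, but their first-order part is a linear scheme, which does.

**Definition 1.** A scheme is *element-wise monotone* if it applies the same order-preserving map $\mathbb R^n\to\mathbb R^n$, also written $T$, to every column of $X$. It is then defined for all $d$.

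For such maps, (T1) implies (T2), and it implies (T3) in the maximum-entry norm [20]. Examples are the maximum, midpoint, median and trimmed mean over neighborhoods, on any graph where they reach consensus.

Assumption T also admits schemes that are neither monotone nor element-wise. Let $W$ be doubly stochastic with $\|W-\mathbf 1\mathbf 1^\top/n\|_2<1$, and let $T'$ be any Lipschitz map satisfying (T1) and (T2). For small $\epsilon>0$, the map $(1-\epsilon)W+\epsilon T'$ is a scheme for the norm $\|\mathbf 1\bar x^\top\|_F+\|X-\mathbf 1\bar x^\top\|_F$.

**Definition 2.** A scheme is *conservative* with weights $w$ if $w$ is a probability vector and $w^\top T(X)=w^\top X$ for all $X$.

A conservative scheme need not be linear. With uniform weights, the property is the nonlinear counterpart of column stochasticity.

### 2.3 The DGD Algorithm

We use the form of DGD in which [1] inserts its nonlinear transformations:
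$$X[t+1]=T\big(X[t]-\alpha[t]\,G(X[t])\big).\tag{1}$$
Step sizes are always positive and nonincreasing, with infinite sum. This includes constant steps and the usual diminishing ones. The elapsed time is $\tau(s,t)=\alpha[s]+\dots+\alpha[t-1]$.

## 3 The Limiting Dynamics

Suppose the gradients are frozen at a matrix $G$. The agents then have a steady formation that travels at constant velocity.

**Lemma 3.** For each $G\in\mathbb R^{n\times d}$ there is a unique $\Lambda(G)\in\mathbb R^d$ for which
$$T(H-G)=H-\mathbf 1\Lambda(G)^\top\tag{2}$$
has a solution $H$. One can take $\|H\|\le C\|G\|$, with $C$ depending only on $T$. Moreover:

(a) $\Lambda$ is Lipschitz and positively homogeneous, $\Lambda(G+\mathbf 1c^\top)=\Lambda(G)+c$, and $\Lambda(G)$ lies in the cube hull of the rows of $G$.

(b) $\Lambda(G)=0$ if and only if $G=T(Z)-Z$ for some $Z$.

(c) $T$ is conservative with weights $w$ if and only if $\Lambda(G)=G^\top w$ for all $G$.

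(d) If $T$ is element-wise monotone, then $\Lambda$ applies one nondecreasing function $\lambda:\mathbb R^n\to\mathbb R$ to each column.

*Proof.* See Appendix A. ∎

Thus $\Lambda$ is the mean of the gradients that the network actually uses. Define
$$\Phi(x)=\Lambda(G(x)),$$
and let $\psi_\tau$ be the flow of $\dot x=-\Phi(x)$.

**Theorem 4.** Fix the objectives, a bounded set $B\subset\mathbb R^d$ and $\Theta>0$. There are $C,\omega_0>0$ such that if $\bar x[s]\in B$, $sp(X[s])\le\omega_0$ and $\alpha[s]\le\omega_0$, then
$$|x_i[t]-\psi_{\tau(s,t)}(\bar x[s])|\le C\big(sp(X[s])+\sqrt{\alpha[s]}\big)$$
for all $i$ and all $t\ge s$ with $\tau(s,t)\le\Theta$.

*Proof.* See Appendix B. ∎

## 4 Necessity of a Conservation Law

For a conservative scheme, $\Phi$ is the gradient of $\sum_iw_if_i$. To describe the other schemes we need a notion of simulation. Let $V$ be a smooth vector field on $\mathbb R^k$ with flow $\varphi$. A nonempty compact set $Q$ is a *trapping region* if $\varphi_\tau(Q)\subset\operatorname{int}Q$ for all $\tau>0$.

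**Definition 5.** DGD *simulates* $(V,Q)$ in $\mathcal F_{\mu,L}$ if for all $\epsilon,\Theta>0$ there exist

- smooth $f_1,\dots,f_n\in\mathcal F_{\mu,L}$,
- a linear map $\Pi:\mathbb R^d\to\mathbb R^k$ and constants $c,\bar\alpha>0$,
- an open set $\mathcal U$ of states with $\{\Pi\bar x:X\in\mathcal U\}=\operatorname{int}Q$,

with the following property. If $X[0]\in\mathcal U$ and $\alpha[0]\le\bar\alpha$, then the iterates are bounded, and for every $s\ge0$ there is $u_s\in Q$, with $u_0=\Pi\bar x[0]$, such that
$$|\Pi x_i[t]-\varphi_{c\tau(s,t)}(u_s)|\le\epsilon\quad\text{for all }i\text{ and all }t\ge s\text{ with }c\tau(s,t)\le\Theta.$$

The objectives do not depend on the step sizes, and the approximation holds on every time window, however late.

If $V$ has no zero in $Q$, simulation rules out convergence. Indeed, there are then $\Theta,\epsilon>0$ with $|\varphi_\tau(u)-u|\ge3\epsilon$ for all $u\in Q$ and $\tau\in[\Theta/2,\Theta]$. For small $\bar\alpha$, the iterates are therefore not Cauchy.

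**Theorem 6.** Let $d\ge3$, and let $T$ satisfy Assumption T.

(i) Suppose $T$ is conservative with weights $w$. If $\alpha[0]$ is small enough and $\alpha[t]\to0$, then from every initial state all agents converge to the minimizer of $\sum_iw_if_i$.

(ii) Suppose $T$ is not conservative. Let $k=d-1$, let $h:\mathbb R^k\to\mathbb R$ be smooth, and let $Q$ be a trapping region of $V(u)=(u_2,\dots,u_k,h(u))$. Then DGD simulates $(V,Q)$ in some class $\mathcal F_{\mu,L}$. In particular, on some smooth strongly convex problem, DGD fails to converge from an open set of initial states for all sufficiently small step sizes.

Consequently, DGD with small vanishing steps minimizes $\sum_if_i$ for all objectives satisfying Assumption A if and only if $T$ preserves the arithmetic mean.

*Proof.* See Appendix D. ∎

Additional consensus rounds do not repair a nonconservative scheme. By (T2) and (T4), $T^t(X)$ tends to a consensus state, and this limit is the same for $X$ and $T(X)$. If some power of $T$ is conservative, the limit is $\mathbf 1w^\top X$, so $T$ itself is conservative.

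## 5 Sharp Thresholds for Element-wise Schemes

The problems in Theorem 6(ii) may be badly conditioned. For element-wise monotone schemes, which we assume throughout this section, we can say exactly how much ill-conditioning is needed. For a probability vector $\pi$, write $|g|_\pi^2=\sum_i\pi_ig_i^2$.

**Definition 7.** Let $\beta_1$ be the least $\beta$ for which some $\pi$ satisfies
$$|\lambda(g)-\lambda(g')|\le\beta|g-g'|_\pi\quad\text{for all }g,g'\in\mathbb R^n.$$
Let $\beta_2$ be the least $\beta$ for which some $\pi$ satisfies $|\lambda(g)|\le\beta|g|_\pi$ for all $g$. The *critical condition numbers* are
$$\kappa_j=\frac{\beta_j+1}{\beta_j-1}\in(1,\infty],\qquad j=1,2.$$

Both minima exist by compactness of the simplex. Note that $\kappa<\kappa_j$ is equivalent to $\beta_jr<m$.

**Fact 8.** We have $1\le\beta_2\le\beta_1\le\sqrt n$, so $\kappa_1\le\kappa_2$. Both critical numbers are infinite if $T$ is conservative, and both are finite otherwise.

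*Proof.* The inequalities follow from $\lambda(\mathbf 1)=1$, $\lambda(0)=0$ and $|\lambda(g)-\lambda(g')|\le\max_i|g_i-g_i'|$. If $\lambda(g)=w^\top g$, then $\pi=w$ gives $\beta_1=1$. Conversely, suppose $|\lambda|\le|\cdot|_\pi$. Apply this at $\pm\mathbf 1+\epsilon g$ and let $\epsilon\downarrow0$ to get $\lambda(g)=\pi^\top g$. Now use Lemma 3(c). ∎

### 5.1 The Convergence Threshold

**Theorem 9.**

(i) Let $\kappa<\kappa_1$ and $\nu=m-\beta_1r$. In every dimension, $\Phi$ has a unique zero $x^\circ$. There are $C,\bar\alpha>0$, depending only on $T,d,\mu,L$, such that $\alpha[0]\le\bar\alpha$ implies
$$|x_i[t]-x^\circ|\le Ce^{-\nu\tau(s,t)/2}\max_j|x_j[s]-x^\circ|+C\alpha[s]\,\zeta(x^\circ)\qquad(s\le t).$$
In particular, all agents converge to $x^\circ$ when $\alpha[t]\to0$. The minimizer $x^*$ of $\sum_if_i$ satisfies $|x^\circ-x^*|\le|\Phi(x^*)|/\nu$. For $d=1$, all of this holds for every $\kappa$, with $\nu=\mu$.

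(ii) Let $\kappa>\kappa_1$. For every smooth vector field $V$ on $\mathbb R^k$ and every trapping region $Q$, DGD simulates $(V,Q)$ in $\mathcal F_{\mu,L}$, in some dimension $d\le(n+1)k$.

*Proof.* See Appendix E. ∎

Thus periodic orbits and the Lorenz system can be simulated at every condition number above $\kappa_1$. The cause is that different coordinates can operate at points where $\lambda$ has different gradients. Each coordinate then descends its own weighted sum of the $f_i$, so the coordinates behave like players in a game. With one coordinate this cannot happen.

### 5.2 The Stability Threshold

**Theorem 10.**

(i) Let $\kappa<\kappa_2$ and $\nu=m-\beta_2r$. There are $C,\bar\alpha>0$, depending only on $T,d,\mu,L$, such that for $\alpha[0]\le\bar\alpha$ and every $z\in\mathbb R^d$,
$$|x_i[t]-z|\le Ce^{-\nu\tau(0,t)/2}\max_j|x_j[0]-z|+C\zeta(z).$$
So the iterates are bounded, and they converge to the common minimizer of the $f_i$ if there is one.

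(ii) Let $\kappa>\kappa_2$. There are $d\le n$ and $c>0$ with the following property. For every sufficiently small constant step $\alpha$, there are quadratics in $\mathcal F_{\mu,L}$, all minimized at $0$, and a state $X[0]\ne0$, such that $X[t]=(1+c\alpha)^tX[0]$.

(iii) If $T$ is not conservative, there are strongly convex quadratics, all minimized at $0$, on which DGD diverges from an open set of initial states for all sufficiently small step sizes.

*Proof.* See Appendix F. ∎

### 5.3 Application: Cube Hulls and Robust Means

Fix a connected undirected graph, and let $Nb(i)$ consist of $i$ and its neighbors. The upper corner of the $\delta$-shrunk cube hull defines the scheme
$$T_\delta(x)_i=\frac{1+\delta}2\max_{j\in Nb(i)}x_j+\frac{1-\delta}2\min_{j\in Nb(i)}x_j.$$
Thus $T_0$ takes the center of the hull, and $T_1$ is max consensus. The $b$-trimmed mean discards the $b$ largest and $b$ smallest values and averages the rest.

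**Proposition 11.** The constants take the following values.

| Scheme | Graph | $\beta_1^2$ | $\beta_2^2$ |
|---|---|---|---|
| max or min | any connected | $n$ | $n$ |
| $T_\delta$, $0\le\delta<1$ | any connected regular | $n(1+\delta^2)/2$ | at least $4n\delta^2/(1+\delta)^2$ |
| $b$-trimmed mean, $2b<n$ | complete | $n/(n-2b)$ | $n/(n-b)$ |
| median, $n$ odd | complete | $n$ | $2n/(n+1)$ |

*Proof.* See Appendix G. ∎

The complete graph also models a server that aggregates gradients. When $b$ is small relative to $n$, the trimmed mean has $\kappa_1\approx2n/b$ and $\kappa_2\approx4n/b$. For the median, $\kappa_1\to1$ and $\kappa_2\to3+2\sqrt2$ as $n\to\infty$.

The second threshold also governs arbitrary choices in the shrunk cube hull, including time-varying and gradient-dependent ones.

**Corollary 12.** Let $0\le\delta<1$. Suppose each agent $i$ may take $x_i[t+1]$ to be any point in the $\delta$-shrunk cube hull of $\{x_j[t]-\alpha[t]\nabla f_j(x_j[t]):j\in Nb(i)\}$. If $\kappa<\kappa_2(T_\delta)$, the conclusion of Theorem 10(i) holds for all such choices. If $\kappa>\kappa_2(T_\delta)$, it fails for some.

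*Proof.* See Appendix G. ∎

The NEXT experiments in [1] use a regular graph with $n=19$ and $\delta=0.9$. For DGD with these parameters, Proposition 11 gives $1.63<\kappa_1\le\kappa_2<1.64$.

**Example 13.** In [1], bi-Lipschitz transformations chosen online are allowed for NEXT, while DGD needs bounded second derivatives. Bi-Lipschitz bounds alone are indeed insufficient for DGD.

Take $W$ as in Section 2.2, $\rho>1$ and $\gamma(s)=\max(s,\rho s)$. Let $T(x)_i$ be the root $y$ of $\sum_jW_{ij}\gamma(x_j-y)=0$. This is the $W$-average under the transformation $\gamma(\cdot-y)$. It is order-preserving and satisfies (T1). It satisfies (T4) because it averages with weights at least $W_{ij}/\rho$.

We have $T(x)\ge Wx$, with strict inequality in some entry for some $x$. Conserved weights would satisfy $w^\top Wx\le w^\top x$ for all $x$. They would thus be uniform, contradicting strictness. So Theorems 9(ii) and 10(iii) apply, however close $\rho$ is to $1$.

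## 6 Conclusion and Future Directions

Within Assumption T and in dimension at least three, a consensus scheme is safe for DGD on all strongly convex problems exactly when it conserves a weighted average. Every nonconservative element-wise monotone scheme works up to an explicit condition number and supports arbitrary dynamics beyond it.

Several questions remain. The thresholds are sharp over all dimensions together, and they can be larger in a fixed small dimension. We have not treated the boundary cases $\kappa=\kappa_1$ and $\kappa=\kappa_2$. The divergent problem in Theorem 10(ii) may depend on the step size, while the one in Theorem 10(iii) may need a larger condition number. It would be useful to obtain both properties at once. Finally, gradient noise interacts with a nonsmooth scheme at first order, so the stochastic version of $\Lambda$ needs its own analysis.

## References

[1] H. Kao and V. Subramanian, "Nonlinear consensus for distributed optimization," arXiv:2303.06792, 2023.

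[2] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Autom. Control*, 2009.

[3] K. Yuan, Q. Ling, and W. Yin, "On the convergence of decentralized gradient descent," *SIAM J. Optim.*, 2016.

[4] L. Liang, Y. Song, and K. Yuan, "Decentralized optimization over time-varying row-stochastic digraphs," arXiv:2512.24483.

[5] A. S. Mathkar and V. S. Borkar, "Nonlinear gossip," *SIAM J. Control Optim.*, 2016.

[6] A. Olshevsky and J. N. Tsitsiklis, "A lower bound for distributed averaging algorithms," arXiv:1003.5941, 2010.

[7] S. Sundaram and B. Gharesifard, "Distributed optimization under adversarial nodes," *IEEE Trans. Autom. Control*, 2019.

[8] L. Su and N. H. Vaidya, "Byzantine-resilient multiagent optimization," *IEEE Trans. Autom. Control*, 2021.

[9] D. Yin, Y. Chen, K. Ramchandran, and P. Bartlett, "Byzantine-robust distributed learning: Towards optimal statistical rates," *ICML*, 2018.

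[10] C. Fang, Z. Yang, and W. U. Bajwa, "BRIDGE: Byzantine-resilient decentralized gradient descent," *IEEE Trans. Signal Inf. Process. Netw.*, 2022.

[11] X. Chen, T. Chen, H. Sun, Z. S. Wu, and M. Hong, "Distributed training with heterogeneous data: Bridging median- and mean-based algorithms," *NeurIPS*, 2020.

[12] Y. Allouah, R. Guerraoui, N. Gupta, R. Pinot, and G. Rizk, "Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity," *NeurIPS*, 2023.

[13] K. Kuwaranancharoen and S. Sundaram, "On the geometric convergence of Byzantine-resilient distributed optimization algorithms," *SIAM J. Optim.*, 2025.

[14] S. Gaubert and J. Gunawardena, "The Perron–Frobenius theorem for homogeneous, monotone functions," *Trans. Amer. Math. Soc.*, 2004.

[15] M. Akian, S. Gaubert, and A. Hochart, "Ergodicity conditions for zero-sum games," *Discrete Contin. Dyn. Syst.*, 2015.

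[16] V. S. Borkar, *Stochastic Approximation: A Dynamical Systems Viewpoint*, Cambridge University Press, 2008.

[17] A. Pietsch, "Absolut $p$-summierende Abbildungen in normierten Räumen," *Studia Math.*, 1967.

[18] S. Smale, "On the differential equations of species in competition," *J. Math. Biol.*, 1976.

[19] G. Debreu, "Excess demand functions," *J. Math. Econom.*, 1974.

[20] M. G. Crandall and L. Tartar, "Some relations between nonexpansive and order preserving mappings," *Proc. Amer. Math. Soc.*, 1980.

[21] E. D. Sontag, *Mathematical Control Theory*, 2nd ed., Springer, 1998.

# Appendices

## A Proof of Lemma 3

By (T1) and (T3), $sp(T(X)-T(Y))\le sp(X-Y)$. The continuous functions $sp(T^t(\cdot))$ decrease to zero. By Dini's theorem and (T1), there is an integer $M$ with
$$sp(T^M(X))\le\tfrac12sp(X)\quad\text{for all }X.\tag{3}$$
Hence $\frac12sp(X)\le sp(X-T^M(X))\le M\,sp(X-T(X))$.

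For $0<s<1$, Banach's theorem gives $H_s=sT(H_s-G)$. Then
$$\frac{sp(H_s)}{2M}\le sp(H_s-T(H_s))\le sp(G)+(1-s)\,sp(H_s).$$
Subtract from $H_s$ a nearest consensus state and let $s\uparrow1$ along a subsequence. The limit $H$ satisfies $\|H\|\le2M\,sp(G)$ and
$$sp(H-T(H-G))=\lim\,(1-s)\,sp(T(H_s-G))=0.$$
This is (2).

Write $T_G(X)=T(X-G)$. Since $T_G^t(H)=H-t\mathbf 1\Lambda(G)^\top$ and $T_G$ is nonexpansive,
$$\mathbf 1\Lambda(G)^\top=-\lim_{t\to\infty}T_G^t(0)/t.$$
This proves uniqueness. The Lipschitz property follows from $\|T_G^t(0)-T_{G'}^t(0)\|\le t\|G-G'\|$. The other claims in (a) and (d) follow by applying (T1), (T2) and monotonicity to the same formula.

If $\Lambda(G)=0$, then $Z=H-G$ satisfies $G=T(Z)-Z$. Conversely, if $G=T(Z)-Z$, then $H=T(Z)$ solves (2) with $\Lambda(G)=0$. This proves (b).

If $T$ is conservative, apply (b) to $G-\mathbf 1\Lambda(G)^\top$ and multiply by $w^\top$ to get $\Lambda(G)=G^\top w$. The converse in (c) follows from $\Lambda(T(Z)-Z)=0$. ∎

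## B Window Estimates and Proof of Theorem 4

A *window* is an interval of iterations from $s$ to $t$, and its *length* is $\tau(s,t)$.

**Lemma 14.** Let $s<t$, $\tau=\tau(s,t)\le1$, $x=\bar x[s]$ and $\alpha=\alpha[s]$. With $C$ depending only on $T,d,L$,
$$|x_i[t]-x+\tau\Phi(x)|\le C\big(sp(X[s])+\alpha\|G(x)\|+\tau^2|\Phi(x)|\big),\tag{4}$$
$$sp(X[t])\le C\alpha\big(sp(X[s])/\tau+\|G(x)\|\big).\tag{5}$$

*Proof.* Let $H$ solve (2) for $G(x)$, with $\|H\|\le C\|G(x)\|$. For $s\le j\le t$ put
$$Y[j]=\mathbf 1\big(x-\tau(s,j)\Phi(x)\big)^\top+\alpha[j]H.$$
By (T1) and (2),
$$T\big(Y[j]-\alpha[j]G(x)\big)=Y[j+1]+(\alpha[j]-\alpha[j+1])H.$$
Let $e_j=\|X[j]-Y[j]\|$. We have $\|G(X[j])-G(x)\|\le C(e_j+\tau|\Phi(x)|+\alpha\|H\|)$, so (T3) gives
$$e_{j+1}\le(1+C\alpha[j])e_j+C\alpha[j]\big(\tau|\Phi(x)|+\alpha\|H\|\big)+(\alpha[j]-\alpha[j+1])\|H\|.$$
The last terms sum to at most $\alpha\|H\|$, and $e_s\le C\,sp(X[s])+\alpha\|H\|$. Gronwall's inequality yields (4).

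It also shows that $\|G(X[j])\|\le\Gamma:=C(sp(X[s])+\|G(x)\|)$ throughout the window. By (T3), $\|X[j+p]-T^p(X[j])\|\le p\alpha\Gamma$ for $j+p\le t$. Applying (3) in blocks of $M$ steps gives
$$sp(X[t])\le2^{-\lfloor(t-s)/M\rfloor}sp(X[s])+3M\alpha\Gamma.$$
Since $t-s\ge\tau/\alpha$, the first coefficient is at most $2M\alpha/\tau$. This proves (5). ∎

*Proof of Theorem 4.* Put $\alpha=\alpha[s]$. Split the iterations from $s$ to $t$ into windows of length between $\sqrt\alpha$ and $2\sqrt\alpha$, allowing a shorter last window. At the start of window $j$, let $S_j$ be the value of $sp$, and let $D_j$ be the distance from $\bar x$ to the ODE solution.

While $D_j\le1$, the mean lies in a fixed bounded set. The field $\Phi$ is Lipschitz, so an Euler step of length $\tau$ has error $O(\tau^2)$. For each full window, Lemma 14 gives
$$S_{j+1}\le C(\sqrt\alpha\,S_j+\alpha),\qquad D_{j+1}\le(1+C\sqrt\alpha)D_j+C(S_j+\alpha).$$
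There are at most $\Theta/\sqrt\alpha$ full windows. For small $\alpha$ we get $\sum_jS_j\le2S_0+C\sqrt\alpha$, and hence $D_j\le C(S_0+\sqrt\alpha)$. For small $\omega_0$ this keeps $D_j\le1$, which closes the induction. Finally, apply (4) to the last window. ∎

**Lemma 15.** Suppose that $z\in\mathbb R^d$, $0<\nu\le m$ and $\xi\ge0$ satisfy
$$|\Phi(x)-m(x-z)|\le(m-\nu)|x-z|+\xi\quad\text{for all }x.\tag{6}$$
There are $C,\bar\alpha>0$, depending only on $T,d,\mu,L,\nu$, such that for $\alpha[0]\le\bar\alpha$ and $s\le t$,
$$|x_i[t]-z|\le Ce^{-\nu\tau(s,t)/2}\max_j|x_j[s]-z|+C\big(\xi+\alpha[s]\zeta(z)\big).$$

*Proof.* Write $R=|x-z|$, $\alpha=\alpha[s]$ and $\zeta=\zeta(z)$. For $\tau\le1/m$, (6) gives $|x-\tau\Phi(x)-z|\le(1-\nu\tau)R+\tau\xi$. Also $|\Phi(x)|\le2mR+\xi$ and $\|G(x)\|\le C(R+\zeta)$.

Use windows of length $\tau\in[\tau_0,2\tau_0]$. Let $R_j$ and $S_j$ be the values of $|\bar x-z|$ and $sp$ at the start of window $j$. By Lemma 14, for a constant $C_1$,
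$$R_{j+1}\le(1-\nu\tau+C_1\tau^2+C_1\alpha)R_j+C_1S_j+C_1(\xi+\alpha\zeta),$$
$$S_{j+1}\le C_1\alpha(S_j/\tau+R_j+\zeta).$$
Fix $\tau_0$ with $2\tau_0\le\min\{1,1/(2m),\nu/(4C_1)\}$, and then take $\bar\alpha$ small. The quantity $E_j=R_j+2C_1S_j$ satisfies
$$E_{j+1}\le(1-\nu\tau/2)E_j+C(\xi+\alpha\zeta).$$
Iterate this, and use (4) on the last, incomplete window. ∎

When $\xi=0$ and $\alpha[t]\to0$, letting first $t$ and then $s$ tend to infinity shows that $x_i[t]\to z$.

## C The Embedding Lemma

Suppose $\Lambda$ is differentiable at $G^\circ$, and let $J_i$ be its $d\times d$ Jacobian with respect to row $i$. By Lemma 3(a), $\sum_iJ_i=I$. After a translation, which leaves the $J_i$ unchanged, we may assume $\Lambda(G^\circ)=0$.

**Lemma 16.** Let $q_1,\dots,q_n\in\mathcal F_{\mu,L}$ be smooth, and put $\Phi_0=\sum_iJ_i\nabla q_i$. Let $Q$ be a trapping region of $V$. Suppose there are linear coordinates $(u,y)$ on $\mathbb R^d$, with $u=\Pi x$, and constants $c,\theta,C_0,\rho_0>0$ such that the equation $\dot x=-\Phi_0(x)$ satisfies
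$$|\dot u-cV(u)|\le C_0|y|,\qquad\langle y,\dot y\rangle\le-\theta|y|^2$$
whenever $\operatorname{dist}(u,Q)\le1$ and $|y|\le\rho_0$. Then DGD simulates $(V,Q)$ in $\mathcal F_{\mu,L}$.

*Proof.* Fix $\epsilon$ and $\Theta$. Put $\Theta'=1+\Theta/c$ and $K=\{u\in Q,\ |y|\le\rho\}$. For small $\rho$, Gronwall's inequality shows that solutions of $\dot x=-\Phi_0(x)$ starting in $K$ satisfy
$$|y(\tau)|\le\rho e^{-\theta\tau},\qquad|u(\tau)-\varphi_{c\tau}(u(0))|\le C\rho\qquad(0\le\tau\le\Theta'),$$
with $C$ independent of $\rho$. Fix $\rho$ so small that $C\rho\le\epsilon/2$ and that, for $\tau\in[1/2,1]$, all these solutions lie in a compact subset of $\operatorname{int}K$. This is possible because $Q$ is trapping.

Let $g_i^\circ$ be the rows of $G^\circ$, and define
$$f_i(x)=q_i(x)+\langle g_i^\circ,x\rangle/\eta.$$
These functions lie in $\mathcal F_{\mu,L}$. If $G_q(x)$ has rows $\nabla q_i(x)$, homogeneity gives
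$$\Phi(x)=\frac{\Lambda(G^\circ+\eta G_q(x))-\Lambda(G^\circ)}{\eta}\longrightarrow\Phi_0(x)\qquad(\eta\downarrow0),$$
uniformly on bounded sets. Since $\Phi_0$ is Lipschitz, the flows also converge, uniformly on $K\times[0,\Theta']$.

Choose $\eta$, then $\omega$, then $\bar\alpha$ sufficiently small. By Theorem 4, DGD started with $\bar x\in K$ and $sp(X)\le\omega$ follows the flow of $-\Phi_0$ up to time $\Theta'$, with an error as small as we wish. In particular, $\Pi x_i$ stays within $\epsilon$ of the corresponding trajectory of $cV$. After a window of length in $[1/2,1]$, the mean is again in $K$, and $sp(X)\le\omega$ by (5).

Split all the iterations into such windows, starting at times $0=t_0<t_1<\cdots$. By induction, both conditions hold at every $t_j$ if they hold at time $0$. Take $\mathcal U=\{X:\bar x\in\operatorname{int}K,\ sp(X)<\omega\}$. For $t_j\le s<t_{j+1}$, take $u_s=\varphi_{c\tau(t_j,s)}(\Pi\bar x[t_j])$. ∎

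## D Proof of Theorem 6

**Part (i).** Here $\Phi=\nabla\sum_iw_if_i$. So (6) holds at the minimizer of this sum, with $\nu=\mu$ and $\xi=0$. Apply Lemma 15.

**Part (ii).** *Step 1: a nonscalar Jacobian.* By Rademacher's theorem, $\Lambda$ is differentiable almost everywhere. Suppose that $J_i=w_i(G)I$ for every $i$ at every point of differentiability. Since $\Lambda$ is Lipschitz, its component $\Lambda_l$ then depends only on column $l$ of $G$. Therefore
$$w_i=\partial\Lambda_1/\partial G_{i1}=\partial\Lambda_2/\partial G_{i2}$$
is almost everywhere a function of column $1$ alone, and also of column $2$ alone. By Fubini's theorem it is constant, so $\Lambda(G)=G^\top w$. The cube hull property makes $w$ a probability vector. By Lemma 3(c), $T$ is conservative, a contradiction.

Hence at some point $G^\circ$, some $J_j$ is not a multiple of $I$. Choose a unit vector $a$ that is not an eigenvector of $J_j$. Put $c_i=\mathbb 1\{i=j\}-\langle a,J_ja\rangle$. Then
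$$b:=\sum_ic_iJ_ia=J_ja-\langle a,J_ja\rangle a$$
is a nonzero vector in $a^\perp$.

*Step 2: a feedback system on $a^\perp$.* Choose an orthonormal basis of $a^\perp$ in which every coordinate of $b$ is nonzero. Let $S=\operatorname{diag}(1,\dots,k)$ in this basis. By the Vandermonde determinant, $b,Sb,\dots,S^{k-1}b$ are independent.

The controllable canonical form [21] then gives an isomorphism $\Pi_0:a^\perp\to\mathbb R^k$ and a linear form $\ell$ with the following property. In the coordinates $u=\Pi_0z$, the system $\dot z=-Sz+vb$ reads
$$\dot u=(u_2,\dots,u_k,\ \ell(u)+v).$$
Let $v(z)$ be smooth and compactly supported, and equal to $h(u)-\ell(u)$ on a neighborhood of $\{\operatorname{dist}(u,Q)\le1\}$.

*Step 3: the objectives.* Write $x=z+ya$ with $z\in a^\perp$. Let $\chi$ be smooth and compactly supported, with $\chi(y)=y$ for $|y|\le1$. Set
$$q_i(x)=\tfrac12\langle z,Sz\rangle+\tfrac12Ay^2-c_i\,\rho_0\,\chi(y/\rho_0)\,v(z).$$
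The Hessian of the last term has $zz$-block $O(\rho_0)$, mixed block $O(1)$ and $yy$-entry $O(1/\rho_0)$. Take $\rho_0$ small and then the constant $A$ large. All $q_i$ are then strongly convex with bounded Hessians.

For $|y|\le\rho_0$,
$$\Phi_0(x)=Sz-v(z)b+Ay\,a-y\sum_ic_iJ_i\nabla v(z).$$
The last term is $O(|y|)$, with a constant independent of $A$. For large $A$, Lemma 16 applies with $c=1$ and $\Pi x=\Pi_0z$.

*Step 4: nonconvergence.* For a scalar function $p$, put $E=\ddot p+(p^2+\dot p^2-1)\dot p+p$, and consider the equation of order $k\ge2$ given by
$$(d/d\tau+1)^{k-2}E=0.$$
The planar system $E=0$ has the exponentially stable periodic orbit $p=\cos\tau$. When $k>2$, the remaining coordinates $E,\dots,E^{(k-3)}$ decay exponentially. So the orbit is asymptotically stable in $\mathbb R^k$. It therefore has a trapping neighborhood without equilibria, and the remark after Definition 5 applies.

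For the last assertion of the theorem, take $f_i(x)=\frac12|x-z_i|^2$. The weighted minimizer $\sum_iw_iz_i$ equals the unweighted one for all $z_i$ only if $w$ is uniform. ∎

## E Proof of Theorem 9

**Part (i).** Let $U(x)$ have the $r$-Lipschitz rows $u_i(x)=\nabla f_i(x)-mx$. Then $\Phi(x)-mx=\Lambda(U(x))$. Summing the inequality that defines $\beta_1$ over the columns gives
$$|\Lambda(U(x))-\Lambda(U(x'))|^2\le\beta_1^2\sum_i\pi_i|u_i(x)-u_i(x')|^2\le\beta_1^2r^2|x-x'|^2.$$
So $x\mapsto x-\Phi(x)/m$ is a contraction. Its fixed point $x^\circ$ satisfies (6) with $\xi=0$, and Lemma 15 applies. Evaluating (6) at $x^*$ gives $\nu|x^*-x^\circ|\le|\Phi(x^*)|$. For $d=1$, the bound $|\lambda(g)-\lambda(g')|\le\max_i|g_i-g_i'|$ lets us replace $\beta_1$ by $1$.

**Part (ii).** Now $\beta_1>m/r>1$.

*Step 1: an extremal mixture of weights.* Let $\Omega$ be the set of gradients of $\lambda$ at its points of differentiability. By Lemma 3(a) and (d), these are probability vectors. Let $\mathcal K$ be the closed convex hull of $\{(w_1^2,\dots,w_n^2):w\in\Omega\}$. We claim that
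$$\beta_1\le\max_{s\in\mathcal K}\sum_i\sqrt{s_i}.\tag{7}$$

For $\eta>0$, let $s\in\mathcal K$ maximize $\sum_i\sqrt{s_i+\eta}$, and call the maximum $B_\eta$. First-order optimality gives, for all $w\in\Omega$,
$$\sum_i\frac{w_i^2}{\sqrt{s_i+\eta}}\le\sum_i\frac{s_i}{\sqrt{s_i+\eta}}\le B_\eta.$$
With $\pi_i=\sqrt{s_i+\eta}/B_\eta$, this says $\sum_iw_i^2/\pi_i\le B_\eta^2$. The gradient of the Lipschitz function $\lambda$ thus has dual norm at most $B_\eta$ almost everywhere. So $\lambda$ is $B_\eta$-Lipschitz for $|\cdot|_\pi$. Letting $\eta\downarrow0$ proves (7).

By (7) and Carathéodory's theorem, there are $w^1,\dots,w^N\in\Omega$ with $N\le n+1$, and a probability vector $p$, such that
$$B:=\sum_i\sigma_i>m/r,\qquad\sigma_i:=\Big(\sum_lp_l(w_i^l)^2\Big)^{1/2}.$$
Choose $p$ to maximize $B$ for these vectors, and discard those with $p_l=0$. If $\sigma_i=0$, then $w_i^l=0$ for all remaining $l$.

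Put $W_i=\operatorname{diag}(w_i^1,\dots,w_i^N)$ and $e=(\sqrt{p_l})_l$. Then $|e|=1$, $\sum_iW_i=I$ and $|W_ie|=\sigma_i$. The Lagrange condition says that $\sum_{i:\sigma_i>0}(w_i^l)^2/\sigma_i$ does not depend on $l$. Averaging over $p$ shows that its value is $B$, that is,
$$\sum_{i:\sigma_i>0}W_i^2/\sigma_i=BI.\tag{8}$$
By Cauchy–Schwarz, (8) implies
$$\sum_i|W_iv|\le B|v|\qquad(v\in\mathbb R^N).\tag{9}$$

*Step 2: Hessians with one neutral direction.* If $\sigma_i>0$, let $R_i$ be a symmetric orthogonal matrix with $R_ie=-W_ie/\sigma_i$, for example a Householder reflection. Otherwise put $R_i=0$. Define
$$P=I-ee^\top,\qquad\theta=\tfrac12(r-m/B)>0,\qquad A_i=mI+\frac mBR_i+\theta P.$$
The spectrum of $A_i$ lies in $[\mu+2\theta,L-\theta]$. Let $J=\sum_iW_iA_i$. By (8) and (9),
$$Je=0,\qquad\langle v,Jv\rangle\ge m|v|^2-\frac mB|v|\sum_i|W_iv|+\theta|Pv|^2\ge\theta|Pv|^2.\tag{10}$$

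*Step 3: steering the neutral direction.* Consider the linear map $(b_1,\dots,b_n)\mapsto\sum_iW_ib_i$ on $(e^\perp)^n$. Taking all $b_i$ equal shows that its range contains $e^\perp$. If the range were exactly $e^\perp$, each $W_ie$ would be parallel to $e$. As $W_i\ge0$, this would give $W_ie=\sigma_ie$ and hence $B=1$, which is false. So the map is onto, and we can choose $b_i\perp e$ with
$$\sum_iW_ib_i=-e.$$

*Step 4: the objectives.* Let the decision variable be a matrix $x\in\mathbb R^{N\times k}$, so $d=Nk$. Use the coordinates $u=x^\top e$ and $y=Px$, so that $x=eu^\top+y$.

For each coordinate in row $l$ of $x$, let the corresponding column of $G^\circ$ be a point where $\lambda=0$ and $\nabla\lambda=w^l$. Then $\Lambda$ is differentiable at $G^\circ$, with $J_ix=W_ix$.

Let $\chi$ be smooth and compactly supported, and equal to $1$ near the set $\{\operatorname{dist}(u,Q)\le1,\ |y|\le1\}$. Put
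$$q_i(x)=\tfrac12\langle x,A_ix\rangle+c\,\chi(x)\,b_i^\top x\,V(u).$$
For small $c>0$, the Hessian of the second term has norm at most $\theta$, so $q_i\in\mathcal F_{\mu,L}$. Since $b_i^\top x=b_i^\top y$, on the set above we have
$$\nabla q_i(x)=A_ix+c\,b_iV(u)^\top+c\,e\,b_i^\top y\,DV(u).$$
It follows that
$$\Phi_0(x)=Jy-c\,eV(u)^\top+c\,E(x),\qquad|E(x)|\le C|y|,$$
with $C$ independent of $c$. Hence $|\dot u-cV(u)|=O(|y|)$. Applying (10) to each column of $y$ gives $\langle y,\dot y\rangle\le-(\theta-cC)|y|^2$. For small $c$, Lemma 16 completes the proof. ∎

## F Proof of Theorem 10

**Part (i).** Let $U$ have rows $u_i=\nabla f_i(x)-m(x-z)$, so that $|u_i|\le r|x-z|+\zeta(z)$. Summing over columns gives
$$|\Phi(x)-m(x-z)|^2=|\Lambda(U)|^2\le\beta_2^2\sum_i\pi_i|u_i|^2.$$
Thus (6) holds with $\xi=\beta_2\zeta(z)$. Apply Lemma 15.

**Part (ii).** Now $\beta_2>m/r$. Consider the convex cone in $\mathbb R^n$ generated by the vectors
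$$\big(\lambda(g)^2-(m/r)^2g_i^2\big)_{i=1}^n,\qquad g\in\mathbb R^n.$$
If it missed the open positive orthant, separation would give a probability vector $\pi$ with $|\lambda(g)|\le(m/r)|g|_\pi$ for all $g$. This is impossible.

By Carathéodory's theorem and homogeneity, some sum of $d\le n$ generators is therefore strictly positive. Use the corresponding vectors $g$ as the columns of a matrix $U$, with rows $u_i$. Then $|\Lambda(U)|>(m/r)|u_i|$ for every $i$. Rescale $U$ so that
$$|u_i|<r\ \text{ for all }i,\qquad c:=|\Lambda(U)|-m>0.$$
Put $e=-\Lambda(U)/|\Lambda(U)|$ and $G=m\mathbf 1e^\top+U$. Then $\Lambda(G)=-ce$. Let $H$ solve (2) for $G$, and define
$$X=\mathbf 1e^\top+\frac{\alpha H}{1+c\alpha},\qquad G'=G-\frac{c\alpha H}{1+c\alpha}.$$
We have $X-\alpha G'=\mathbf 1e^\top+\alpha(H-G)$, and hence
$$T(X-\alpha G')=(1+c\alpha)\mathbf 1e^\top+\alpha H=(1+c\alpha)X.$$

For small $\alpha$, the rows satisfy $|g_i'-mx_i|<r|x_i|$. A scaled reflection then gives a symmetric matrix $B_i$ of norm at most $r$ with $B_ix_i=g_i'-mx_i$. The quadratics $f_i(x)=\frac12\langle x,(mI+B_i)x\rangle$ lie in $\mathcal F_{\mu,L}$ and satisfy $G(X)=G'$. For them the iteration (1) is positively homogeneous. Starting from $X$, it gives $X[t]=(1+c\alpha)^tX$.

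**Part (iii).** By Fact 8 we can fix $\kappa>\kappa_2$. Take $G,e,c$ as above, and choose positive definite $A_i$ with $A_ie=g_i$ in the same way. Let $\Phi_A(x)$ be $\Lambda$ applied to the rows $A_ix$, and let $\ell$ be its Lipschitz constant. With $P=I-ee^\top$, set
$$f_i(x)=\tfrac12\langle x,(A_i+\ell P)x\rangle,\qquad\text{so that}\quad\Phi=\Phi_A+\ell P.$$

Write $x=se+y$ with $y\perp e$ and $s>0$. Since $\Phi_A(se)=-cse$, the limiting equation satisfies
$$\dot s\ge cs-\ell|y|,\qquad\langle y,\dot y\rangle\le0.$$
Put $\rho=c/(2\ell)$. A solution with $s(0)=1$ and $|y(0)|\le\rho$ has $s(\tau)\ge\exp(c\tau/2)$ and $|y(\tau)|\le\rho$.

Now apply this decomposition to $\bar x$, and consider the open cone
$$\{X:s>0,\ |y|<\rho s,\ sp(X)<\omega s\}.$$
By homogeneity we may normalize $s=1$ at the start of each window. For small $\omega$ and then small $\alpha[0]$, Theorem 4 and (5) show that every window of length in $[1/2,1]$ maps this cone into itself and multiplies $s$ by at least $\exp(c/8)$. So the iterates diverge. ∎

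## G Proofs of Proposition 11 and Corollary 12

Let $\delta<1$. Given at most $n$ real numbers, every point of their $\delta$-shrunk hull is a convex combination of them with all weights at least $(1-\delta)/(2n)$. To see this, give each number that weight and split the remainder between the minimum and the maximum. Since the graph is connected, there is an $M$ such that any product of $M$ of the resulting stochastic matrices halves the range of a vector. In particular, $T_\delta$ satisfies (T4).

Below, $e_i$ is the $i$th coordinate vector of $\mathbb R^n$.

*Proof of Proposition 11.* **Maximum.** An entry of $T_g^t(0)$ is the largest sum of $-g_j$ along a walk of $t$ steps that is allowed to pause. So $\lambda(g)=\min_ig_i$. Testing $g=-e_i$ at an index with $\pi_i\le1/n$ gives $\beta_2^2\ge n$, and Fact 8 gives equality for both constants. The minimum is symmetric.

**The scheme $T_\delta$.** Put $a=(1+\delta)/2$ and $v=a^2+(1-a)^2=(1+\delta^2)/2$.

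For the upper bound, use Lemma 3(b) to write $g-\lambda(g)\mathbf 1=T(z)-z$, and likewise for $g'$ with $z'$. As $T$ is piecewise linear, $T(z)-T(z')=P(z-z')$, where each row of $P$ is a convex combination of vectors $ae_j+(1-a)e_l$ with $j\ne l$.

Let $w$ be a stationary distribution of $P$. Then $\lambda(g)-\lambda(g')=w^\top(g-g')$. Moreover, $w^\top=w^\top P$ is a convex combination of the rows of $P$, so $|w|^2\le v$. Taking $\pi$ uniform gives $\beta_1^2\le nv$.

For the lower bound, fix an ordered edge $(i,j)$. Choose $z$ with distinct entries, with $z_i$ largest and $z_j$ smallest. Order the other entries so that agents closer to $\{i,j\}$ have larger values. Near $z$, the map $T$ is a stochastic matrix $P$. Its rows $i$ and $j$ both equal $w=ae_i+(1-a)e_j$. Every other agent puts positive weight on an agent closer to $\{i,j\}$.

So $w$ is the unique stationary distribution of $P$, and the linear map $(z',t)\mapsto(P-I)z'+t\mathbf 1$ is onto. By Lemma 3(a) and (b), $\lambda(g)=w^\top g$ on an open set. Any optimal $\pi$ must therefore satisfy
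$$a^2/\pi_i+(1-a)^2/\pi_j\le\beta_1^2.$$
Averaging over the ordered edges of the regular graph gives $\beta_1^2\ge\frac vn\sum_i1/\pi_i\ge nv$.

For $\beta_2$, take $z_j=-\operatorname{dist}(j,i)$. Then $T(z)-z\ge\delta\mathbf 1-ae_i$. By Lemma 3, $0\ge\delta+a\lambda(-e_i)$. Choosing $i$ with $\pi_i\le1/n$ gives $\beta_2\ge\sqrt n\,\delta/a$.

**Trimmed mean.** On the complete graph, $H=0$ solves (2), and $\lambda$ is the trimmed mean itself. Its gradients are the uniform distributions on sets $S$ of size $n-2b$. Uniform $\pi$ gives $\beta_1^2\le n/(n-2b)$. Conversely, on a linear piece where $S$ is retained, the derivative of $\lambda$ along $\mathbf 1_S$ is $1$. So $1\le\beta_1^2\pi(S)$ for every such $S$, and a set of least mass gives equality.

If $\lambda(g)\ge0$, then $\lambda(g)$ is at most the mean of the $n-b$ largest entries, which is at most $|g|/\sqrt{n-b}$. The negative case is symmetric, so $\beta_2^2\le n/(n-b)$. Conversely, $\lambda(\mathbf 1_S)=1$ whenever $|S|=n-b$, and a set of least mass again gives equality. The median is the case $n=2b+1$. ∎

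*Proof of Corollary 12.* The negative statement is Theorem 10(ii) for the choice $T_\delta$.

For the positive statement, put $T^+=T_\delta$ and $T^-(x)=-T_\delta(-x)$. An allowed choice lies entrywise between $T^-(Z)$ and $T^+(Z)$, where $Z=X[t]-\alpha[t]G(X[t])$. Let $\lambda^\pm$ and $\Phi^\pm$ be the corresponding means and fields, so that $\lambda^-(g)=-\lambda^+(-g)$. Let $\mathcal B(x)$ be the box with opposite corners $\Phi^+(x)$ and $\Phi^-(x)$.

In the proof of Lemma 14, form $Y^\pm[j]$ from $T^\pm$. Let $e_j$ now be the least $e\ge0$ such that
$$Y^-[j]-e\le X[j]\le Y^+[j]+e\quad\text{entrywise}.$$
By monotonicity of $T^\pm$, the same recursion holds, with $|\Phi(x)|$ and $\|H\|$ replaced by their maxima over the two signs. So (4) holds for each agent, and for the mean, with $\Phi(x)$ on the left replaced by some $v\in\mathcal B(x)$. Estimate (5) holds as before, with the matrix products described at the start of this appendix in place of (3).

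Finally, $|\lambda^\pm(g)|\le\beta_2|g|_\pi$ holds for both signs with the same $\pi$. The column-wise calculation in Appendix F therefore gives
$$|v-m(x-z)|\le\beta_2\big(r|x-z|+\zeta(z)\big)\qquad\text{for every }v\in\mathcal B(x).$$
The proof of Lemma 15 uses only these three estimates, so its conclusion holds for every sequence of choices. ∎
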